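# Convergence and Biases of Monte Carlo Estimates of American Option Prices without a Parametric Exercise Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

An American option can be priced by choosing the exercise rule that performs best on $B$ simulated paths. García (2001) proved that this estimate is consistent and biased high when there are finitely many exercise dates and the rule has finitely many parameters. This paper removes both restrictions for diffusions with a differentiable flow and with marginal densities. The exercise region may vary arbitrarily in continuous time. It need only be a union of a fixed number of closed pieces, each monotone in the state, that stays a fixed distance from the initial point. The result covers the exact optimal rules for ordinary, Asian and maximum calls that are not exercised at once. With $n$ log-normal assets and a locally Lipschitz payoff of exponential growth, the expected error is at most $C(\log B)^3B^{-1/(n+2)}$, whatever the number of dates or parameters. The exponent is sharp. For the call on the maximum of $n$ dividend-paying assets, the high bias is at least $cB^{-1/(n+2)}$, provided that for $n\ge2$ slightly less monotonicity is imposed than the optimal rule possesses.

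JEL classification: C15, C63, G13.

Keywords: Monte Carlo simulation, American options, exercise boundary, overfitting.

## 1 Introduction

A direct way to price an American option by simulation goes back to Bossaerts (1989). One fixes a family of exercise rules and selects the rule with the largest average payoff on a sample of paths. Theorem 1 of García (2001) justifies the procedure: if the family contains the optimal rule, the maximized average is biased high and converges to the price almost surely and in $\mathcal L^1$. Running the selected rule on fresh paths gives a second estimate, which is biased low.

That theorem requires finitely many dates and a finite-dimensional family. Among García's three examples, such a family is exhibited only for the ordinary Bermudan call. For Asian and maximum options the optimal rule has to be approximated, and the first estimate is then no longer guaranteed to be biased high. Adding dates and parameters reduces the approximation error, but gives the optimizer more freedom to exploit the sample.

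The closest later work is Belomestny (2011). It obtains rates for the low estimate under a margin condition and allows infinite-dimensional families. The number of dates is fixed, and the bracketing entropy must be $O(\epsilon^{-\rho})$ with $\rho\le1$. Bayer et al. (2021) and Guan and Mišić (2022) treat randomized rules, again with finitely many dates and a bound on complexity. Sturt (2021) dispenses with a parametric family in discrete time, but replaces the sample average by a robust objective. Soner and Tissot-Daguette (2023) study the continuity of the expected payoff in the boundary, as opposed to the sampling error.

This paper shows that the original estimator needs no parameterization and no regularity in time. Monotonicity of the region in the state is enough.

- Theorem 1 proves convergence of the prices and of the rule, and the signs of both biases, with continuous exercise. Like García's theorem, it needs only a first moment.
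- Theorem 2 bounds the error by $C(\log B)^3B^{-1/(n+2)}$ in the log-normal model, simultaneously for all such rules.
- Theorem 3 shows that the high bias for the maximum call has this exponent in every dimension, under the proviso on monotonicity stated in the abstract. For the ordinary call the exponent is $1/3$.
- Proposition 1 shows that consistency can fail if exercise is permitted arbitrarily near the initial point.

Theorem 1 does not formally contain García's theorem, which allows arbitrary Markov chains. It applies to each of his three examples without approximation.

Several ingredients have precedents. The passage from compactness to uniform convergence is due to Wald (1949). Compactness of the set of all one-dimensional boundaries, and continuity of their hitting times, are used in the inverse first-passage problem (Anulova (1980), Ekström and Janson (2016)). Kuelbs and Zinn (2015) prove laws of large numbers for the proportion of paths lying below a curve. Rates slower than $B^{-1/2}$ for large classes, obtained by truncated chaining and by fitting small bumps to the sample, appear in Dudley (1982) and Birgé and Massart (1993). The main new steps are a bound on the delay caused by shifting an arbitrarily rough exercise region (Lemma 2), and a lower bound for a fixed option whose boundary is not known explicitly.

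Section 2 describes the method and its convergence. Section 3 treats ordinary and maximum options. The proofs are in the Appendix.

## 2 A nonparametric Monte Carlo method for American options

### 2.1 An illustrative example

Take a call with strike 100, a zero interest rate and three paths.

| Path | $t=1$ | $t=2$ | $t=3$ |
|---|---|---|---|
| 1 | 108 | 104 | 120 |
| 2 | 105 | 107 | 95 |
| 3 | 103 | 102 | 110 |

A threshold rule can stop a path only by also stopping every live path above it. If early exercise is possible only at $t=1$, saving path 2 means giving up the final payoff of path 1. The best rule never exercises early and earns $30/3$. If $t=2$ is also available, a threshold of 106 at that date stops path 2 alone. The average becomes $37/3$, which is the value of perfect foresight.

Each change in the ranking of the paths offers such an opportunity, and Brownian paths that meet change order infinitely often. It is therefore unclear whether a free boundary gives a consistent estimate. The results below show that, for one asset, the total gain from foresight on $B$ paths is of order $B^{2/3}$, up to logarithms.

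### 2.2 The American option pricing problem

Let $X_t\in\mathbb R^n$, $0\le t\le T$, have continuous paths, with $X_0=x_0$. The discounted payoff is $Z_t=z(t,X_t)$, where $z(t,x)=e^{-rt}h(x,t)$. The price is $V_0=\sup_\tau\mathbb E[Z_\tau]$, the supremum being over the stopping times that the contract allows.

Fix closed convex cones $\mathcal C_1,\dots,\mathcal C_m$ in $\mathbb R^n$, each with nonempty interior and different from $\mathbb R^n$. Fix also a closed set $D\subset[0,T]\times\mathbb R^n$, outside which early exercise is not considered. A *rule* is a tuple $\theta=(\theta^1,\dots,\theta^m)$ of closed, possibly empty, subsets of $D$ such that
$$(t,x)\in\theta^j,\quad y\in\mathcal C_j\quad\Longrightarrow\quad(t,x+y)\in\theta^j.\tag{1}$$
Let $\Theta$ be the set of **all** rules, and put
$$\tau(\theta)=\inf\Big\{t:(t,X_t)\in\bigcup_j\theta^j\Big\}\wedge T,\qquad V(\theta)=\mathbb E[Z_{\tau(\theta)}],\qquad\bar V=\sup_{\theta\in\Theta}V(\theta).$$
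Condition (1) imposes no relation between different dates. Bermudan contracts are obtained by restricting the dates in $D$. If $\Theta$ contains an optimal rule, then $\bar V=V_0$.

**Assumption 1** *The point $(0,x_0)$ does not belong to $D$.*

**Assumption 2** *For each $s>0$, $X_s$ has a density, and $X_t=\Phi_{s,t}(X_s)$ for $t\ge s$, where the random maps $(\Phi_{s,t})_{t\ge s}$ are independent of $X_s$. Almost surely $\Phi_{s,s}$ is the identity, and $\Phi_{s,t}(x)$ and its Jacobian $\nabla\Phi_{s,t}(x)$ are continuous in $(s,t,x)$.*

**Assumption 3** *The function $z$ is continuous, and $Y=\sup_t|Z_t|$ is integrable.*

Stochastic differential equations whose coefficients have bounded Lipschitz derivatives generate such a flow (Kunita (1990)). The *log-normal model* is $X_t=x_0+\mu t+\sigma W_t$, with $W$ a standard Brownian motion and $\sigma$ invertible. The prices are $S^i=e^{X^i}$, and $\mu$ is the risk-neutral drift for an interest rate $r\ge0$ and dividend yields $\delta_i\ge0$. Here the flow consists of translations.

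In the examples the strike $K$ is positive, and $u$ denotes the undiscounted value function. We use the standard facts that $u$ is continuous, that the first entry into $\{u=h\}$ is optimal, and that $e^{-rt}u(t,X_t)$ is a supermartingale and a martingale up to that entry (Peskir and Shiryaev (2006)). In each example $u>0$ before maturity.

**Example 1 (Ordinary options)** For a call on one log-normal asset take $\mathcal C_1=[0,\infty)$. A rule is then an arbitrary lower semicontinuous exercise boundary. This is the case $n=1$ of Example 3. □

**Example 2 (Asian options)** Let $S$ be log-normal, $A_t=A_0+\int_0^tS_s\,ds$, $X=(\log S,A)$ and $h=(A/(t+t_a)-K)^+$ with $t_a>0$. The flow is explicit and smooth, and $X_s$ has a density (Yor (1992)). Lowering $S$ does not increase $u$. Adding $a>0$ to $A$ increases $u$ by at most $a/(t+t_a)$. Hence the closure of the exercise region $\{t<T,\ u=A/(t+t_a)-K\}$ satisfies (1) with $\mathcal C_1=(-\infty,0]\times[0,\infty)$. □

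**Example 3 (Maximum options)** In the log-normal model let $h=(\max_iS^i-K)^+$, and let $\theta_0^j$ be the closure of $\{t<T,\ u=S^j-K\}$. Before maturity, the union $\mathcal E$ of these sets is the optimal exercise region. The function $u$ is nondecreasing and 1-Lipschitz in each price, and $u\ge S^j-K$. Hence $\theta_0^j$ satisfies (1) for any cone contained in the orthant
$$O_j=\{y:y_j\ge0,\ y_i\le0\text{ for }i\ne j\}.$$
These shape properties are due to Broadie and Detemple (1997). □

Suppose that immediate exercise is not optimal, that is, $V_0>Z_0$. In each example the optimal region then misses a small open ball around $(0,x_0)$. If $D$ is the complement of this ball, Assumptions 1–3 hold and $\bar V=V_0$.

### 2.3 Convergence and bias of Monte Carlo estimates

Let $V_B(\theta)$ be the average of $Z_{\tau(\theta)}$ over $B$ independent paths, and define
$$\hat V_B=\sup_{\theta\in\Theta}V_B(\theta),\qquad R_B=\sup_{\theta\in\Theta}|V_B(\theta)-V(\theta)|.$$
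Let $\hat\theta_B$ be any measurably chosen rule with $V_B(\hat\theta_B)\ge\hat V_B-1/B$. Let $\hat v_B^b$ be its average payoff on $b$ new paths.

Rules are said to converge when their pieces converge in the Painlevé–Kuratowski sense. The closed subsets of $[0,T]\times\mathbb R^n$ form a compact metrizable space under this convergence (Molchanov (2005)). Condition (1) and inclusion in $D$ pass to limits, so $\Theta$ is compact.

**Theorem 1** *Under Assumptions 1–3, $V$ is continuous on $\Theta$, and $R_B\to0$ almost surely and in $\mathcal L^1$. Moreover:*

1. *$\hat V_B\to\bar V$ almost surely and in $\mathcal L^1$, and $\mathbb E[\hat V_B]\ge\bar V$ for every $B$.*
2. *Almost surely, every limit point of $\hat\theta_B$ maximizes $V$.*
3. *$\hat v_B^b\to\bar V$ in $\mathcal L^1$ as $B,b\to\infty$, and $\mathbb E[\hat v_B^b]\le\bar V$.*

Continuity of $V$, which García assumes, is here a conclusion, and the maximizer need not be unique. The next theorem gives the speed of convergence.

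**Theorem 2** *In the log-normal model, suppose that Assumption 1 holds and that, for some $L$,*
$$|z(t,x)-z(s,y)|\le Le^{L(|x|+|y|)}\big(|x-y|+|t-s|^{1/2}\big).\tag{2}$$
*Then for all $B\ge2$, each of $\mathbb E[R_B]$, $\mathbb E|\hat V_B-\bar V|$ and $\bar V-\mathbb E[\hat v_B^b]$ is at most*
$$C(\log B)^3B^{-1/(n+2)}.$$
*The constant depends on the model, the payoff, the cones and a lower bound for the distance from $(0,x_0)$ to $D$. It does not otherwise depend on $D$.*

In practice one searches a subfamily $\Theta_B\subset\Theta$, such as splines or one threshold per date. The sample and population maxima over $\Theta_B$ differ by at most $R_B$. The numbers of dates and parameters may therefore grow with $B$ at any speed.

## 3 Results for ordinary and maximum options

### 3.1 The size of the high bias

**Theorem 3** *Consider the American call of Example 3 on $n\ge1$ assets, with $V_0>Z_0$ and at least one positive dividend yield. Let $D$ be the complement of an open ball around $(0,x_0)$ that has radius less than $T/2$ and misses $\mathcal E$. Suppose that $\mathcal C_j\setminus\{0\}$ lies in the interior of $O_j$ for $j=1,\dots,n$. Then there are $c,C>0$ such that, for all large $B$,*
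$$cB^{-1/(n+2)}\le\mathbb E[\hat V_B]-V_0\le C(\log B)^3B^{-1/(n+2)}.$$
*Furthermore, $(\hat V_B-V_0)/(\mathbb E[\hat V_B]-V_0)\to1$ in $\mathcal L^2$.*

For $n=1$ the condition on the cones just says that $\mathcal C_1=[0,\infty)$. For $n\ge2$ it is the analogue of asking that the true parameter be an interior point.

The exponent comes from paths that nearly reach the boundary and then expire worthless. Divide a piece of the boundary into cells of width $\epsilon$ and duration $\epsilon^2$. There are about $\epsilon^{-(n+1)}$ cells, and such a near miss occurs in a given cell with probability about $\epsilon^{n+2}$. When $\epsilon^{n+2}=1/B$, the optimizer can catch about one of these paths per cell. The sample average rises by order $\epsilon$, while the true value falls only by order $\epsilon^2$.

In particular $\sqrt B(\hat V_B-V_0)\to\infty$ in probability. The usual standard error therefore does not measure the accuracy of $\hat V_B$, even for one asset.

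### 3.2 Exercise near the initial point

**Proposition 1** *Consider the call of Example 1 with $V_0>Z_0>0$, and take $D=[0,T]\times\mathbb R$. Then almost surely*
$$\liminf_{B\to\infty}\hat V_B\ge\mathbb E\big[\max(Z_0,Z_{\tau(\theta_0)})\big]>V_0.$$

The reason is that the simulated paths pass through every possible ordering immediately after time zero. Assumption 1 cannot be dropped.

## 4 Conclusion

For monotone exercise regions, the two simulation estimates converge and bracket the best attainable value in expectation, with no parametric form and with continuous exercise. For ordinary, Asian and maximum calls that value is the true price. In the log-normal model the sampling error has exponent $1/(n+2)$, and this exponent cannot be improved.

The paper leaves open the logarithmic gap, the exact order of the low bias, and rates for other diffusions. It concerns statistical error only, and does not address the cost of the maximization.

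## Appendix

For each $j$ choose $v_j$ such that the closed unit ball around $v_j$ lies in $\mathcal C_j$. Then $|v_j|\ge1$. Given a rule, define the depth
$$g_j(t,x)=\sup\{a:(t,x-av_j)\in\theta^j\}\in[-\infty,\infty].$$
By (1), and because $y-x+|y-x|v_j\in\mathcal C_j$,
$$\{g_j\ge a\}=\theta^j+(0,av_j),\qquad g_j(t,x+av_j)=g_j(t,x)+a,\qquad g_j(t,y)\ge g_j(t,x)-|x-y|.\tag{3}$$
In particular $g_j$ is upper semicontinuous, so its supremum along a path over a compact interval is attained.

A limit of hitting points is a hitting point. Hence $\tau$ is lower semicontinuous, and so Borel, jointly in the rule and the path. The suprema below are therefore universally measurable, and near-maximizers can be selected measurably (Bertsekas and Shreve (1978), Section 7.7). We work on a complete probability space.

**Lemma 1** *Under Assumptions 1 and 2, for each fixed $\theta$, the map $\theta'\mapsto\tau(\theta')$ is almost surely continuous at $\theta$.*

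*Proof.* Fix $j$ and rational multiples $0<s<s'\le T$ of $T$. Put
$$M(x)=\max_{s\le t\le s'}g_j(t,\Phi_{s,t}(x)),\qquad U=\Big\{x:\max_{s\le t\le s'}|\nabla\Phi_{s,t}(x)v_j-v_j|<\tfrac12\Big\}.$$
The set $U$ is open. If $a>0$ and the segment from $x$ to $x+av_j$ lies in $U$, then (3) gives $M(x+av_j)\ge M(x)+a/2$. Thus $\{x\in U:M(x)=0\}$ meets each line parallel to $v_j$ in a countable set, and has Lebesgue measure zero. Since $X_s$ has a density and is independent of the subsequent flow, it almost surely avoids this set. Take a realization for which this holds for all $j,s,s'$.

Let $\theta_k\to\theta$. By lower semicontinuity, it suffices to show that $\limsup_k\tau(\theta_k)\le t$ when $t=\tau(\theta)<T$. We have $(t,X_t)\in\theta^j$ for some $j$, and $t>0$ by Assumption 1. If $s<t<s'$ are close enough to $t$, then $X_s\in U$. Also $M(X_s)\ge0$, and therefore $M(X_s)>0$. So $(t',X_{t'}-av_j)\in\theta^j$ for some $t'\le s'$ and $a>0$.

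Choose $(t_k,x_k)\in\theta_k^j$ converging to this point. Then $X_{t_k}-x_k\to av_j$, which is interior to $\mathcal C_j$. By (1), $(t_k,X_{t_k})\in\theta_k^j$ for large $k$. Hence $\limsup_k\tau(\theta_k)\le s'$. Let $s'\downarrow t$. □

**Proof of Theorem 1.**

Fix $\eta>0$. By Lemma 1 and dominated convergence, each $\theta$ has an open neighborhood $N$ such that
$$\omega_\theta=\sup_{\theta'\in N}|Z_{\tau(\theta')}-Z_{\tau(\theta)}|$$
has expectation at most $\eta$. In particular $V$ is continuous.

Cover $\Theta$ by finitely many such neighborhoods, and apply the strong law to the corresponding variables $Z_{\tau(\theta)}$ and $\omega_\theta$. This gives $\limsup_BR_B\le2\eta$, so $R_B\to0$ almost surely. Since $R_B\le\mathbb E[Y]+B^{-1}\sum_iY^i$, the sequence is uniformly integrable and also converges in $\mathcal L^1$.

The remaining convergence statements follow from the continuity of $V$ and from
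$$|\hat V_B-\bar V|\le R_B,\qquad0\le\bar V-V(\hat\theta_B)\le2R_B+1/B,\qquad\mathbb E|\hat v_B^b-V(\hat\theta_B)|\le\mathbb E[R_b].\tag{4}$$
The signs of the biases follow as in García (2001). We have $\mathbb E[\hat V_B]\ge\mathbb E[V_B(\theta)]=V(\theta)$ for every $\theta$, and $\mathbb E[\hat v_B^b]=\mathbb E[V(\hat\theta_B)]\le\bar V$. □

**Proof of Theorem 2.**

By (4) it is enough to bound $\mathbb E[R_B]$, and we may take $B$ large. An affine change of $(t,x)$ preserves the form of (1) and (2), and reduces the problem to $T=1$ and $X=W$. Choose $\kappa\in(0,1]$ such that $D$ misses $[0,\kappa]\times\{|x|\le\kappa\}$.

Put $\Lambda=C_0\sqrt{\log B}$ and
$$G=\Big\{|W_t-W_s|\le\Lambda\sqrt{|t-s|\vee B^{-1}}\ \text{ for all }s,t\Big\}.$$
For large $C_0$ we have $e^{-\Lambda^2/2}\le B^{-2}$. A union bound on a grid of mesh $1/B$ and the reflection principle also give $\mathbb P(G^c)\le B^{-2}$. Paths outside $G$ thus contribute at most $2\mathbb E[Y1_{G^c}]\le C/B$ to $\mathbb E[R_B]$.

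Write $\|W\|=\max_t|W_t|$. For integers $0\le i\le\Lambda$, let
$$G_i=G\cap\{i\le\|W\|<i+1\},\qquad p_i=\mathbb P(\|W\|\ge i-2)+1/B.$$

The proof of the next lemma compares the probability of a near miss with that of a hit, much as Nazarov (2003) does for the faces of a polytope. A path is stopped only once, so the comparison can be summed over time with no factor for the number of intervals.

**Lemma 2** *Fix a rule and $a>0$. Let $\tau^\pm$ be the first time that $\max_jg_j(t,W_t)\ge\pm a$, capped at 1. For $1/B\le s\le1$,*
$$\mathbb P(G_i,\ \tau^+-\tau^->s)\le C\Lambda^2p_i\,a/\sqrt s,$$
*where $C$ does not depend on the rule.*

*Proof.* If $a\max_j|v_j|>\kappa/2$, the claim follows from $\mathbb P(G_i)\le p_i$. Otherwise let $s_0=(\kappa/2\Lambda)^2$. On $G$ we have $|W_t+av_j|\le\kappa$ for $t\le s_0$, so $\tau^->s_0$. We prove the bound with $\Lambda$ in place of $\Lambda^2$ for $s\le s_0$. The bound at $s_0$ then gives the claim for larger $s$.

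For $1\le k\le1/s$, let $M_{jk}$ be the maximum of $g_j(t,W_t)$ over $[ks,(k+1)s]\cap[0,1]$. On the event in question, $\tau^-$ lies in one of these intervals and $\tau^+$ lies beyond it. So for some $j$ and $k$ we have $\tau^->(k-1)s$ and $|M_{jk}|\le a$.

Fix $j$ and $k$. Let $e=v_j/|v_j|$ and $\xi=e\cdot(W_{ks}-W_{(k-1)s})/\sqrt s$. Write
$$W_t=W'_t+\sqrt s\,\xi\,\chi(t)\,e,$$
where $\chi$ is 0 before $(k-1)s$, is 1 after $ks$, and is linear in between. Then $\xi$ is standard normal and independent of $W'$. By (3), $M_{jk}$ equals $\sqrt s\,\xi/|v_j|$ plus a function of $W'$.

If $|\xi|\le\Lambda$, which is the case on $G$, then $\|W-W'\|\le1$. So the part of our event that corresponds to $j,k$ is contained in $F\cap\{|M_{jk}|\le a\}$, where
$$F=\{\tau^->(k-1)s,\ \|W'\|\ge i-1\}.$$
The event $F$ is determined by $W'$.

The normal density satisfies $\varphi(x)\le(1+x^+)\mathbb P(\xi\ge x)$. Treating $x\le\Lambda$ and $x>\Lambda$ separately, we obtain for all real $q$ and all $\eta>0$
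$$\mathbb P(q\le\xi\le q+\eta)\le\eta\big[(1+\Lambda)\mathbb P(\xi\ge q)+B^{-2}\big].$$
Apply this conditionally on $W'$, with $\eta=2a|v_j|/\sqrt s$:
$$\mathbb P(F,\ |M_{jk}|\le a)\le\eta\big[(1+\Lambda)\mathbb P(F,\ M_{jk}\ge-a)+B^{-2}\big].$$
Finally,
$$\mathbb P(F,\ M_{jk}\ge-a)\le\mathbb P\big((k-1)s<\tau^-\le(k+1)s,\ \|W\|\ge i-2\big)+\mathbb P(|\xi|>\Lambda).$$
There are at most $B$ values of $k$, and the right side sums over them to at most $2p_i$. Summing over $j$ completes the proof. □

*Step 1: partitions of $\Theta$.* Let $\epsilon=2^{-k}$, with $k\ge0$ and $\epsilon^2\ge1/B$. Divide $[0,1]$ into closed intervals $I$ of length $\epsilon^2$, and set $g_{j,I}(x)=\max_{t\in I}g_j(t,x)$. Write $[\,\cdot\,]_q$ for truncation to $[-q,q]$.

By (3), $[g_{j,I}]_{5\Lambda}$ is 1-Lipschitz on the ball of radius $\Lambda$ in the hyperplane $v_j^\perp$. The 1-Lipschitz functions on this ball with values in $[-5\Lambda,5\Lambda]$ can be divided into at most
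$$\exp\big(C\epsilon^{-(n-1)}+C\log(2/\epsilon)\big)$$
sets of uniform diameter at most $\Lambda\epsilon$ (Kolmogorov and Tikhomirov (1961)). Doing so for every $j$ and $I$ partitions $\Theta$ into $N_k$ cells, where
$$\log(2N_k)\le C\Lambda^2\epsilon^{-(n+1)}.\tag{5}$$

Let $\theta$ and $\theta'$ share a cell. By the second identity in (3), their functions $[g_{j,I}]_{4\Lambda}$ differ by at most $\Lambda\epsilon$ on the whole ball $\{|x|\le\Lambda\}$. On $G$ the path stays in this ball and moves by at most $\Lambda\epsilon$ during $I$. Hence the two values of $[\max_{t\in I}g_j(t,W_t)]_{4\Lambda}$ differ by at most $a=3\Lambda\epsilon$, and $a<4\Lambda$.

It follows that if the path meets $\theta'$ during $I$, its depth for $\theta$ reaches $-a$ during $I$. Likewise, if its depth for $\theta$ reaches $a$ during $I$, it meets $\theta'$ during $I$. With $\tau^\pm$ defined from $\theta$ and $a$, this gives
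$$\tau^--\epsilon^2\le\tau(\theta')\le\tau^++\epsilon^2\qquad\text{on }G.\tag{6}$$

*Step 2: oscillation within a cell.* Fix $i$ and put $f_\theta=Z_{\tau(\theta)}1_{G_i}/(C_1\Lambda e^{C_1i})$. For $C_1$ large, (2) and (6) show that $|f_\theta|\le1$ and that, for every $\theta'$ in the cell of $\theta$,
$$|f_{\theta'}-f_\theta|\le\Gamma_{\theta,k}:=1_{G_i}\sqrt{\tau^+-\tau^-+2\epsilon^2}\le2.$$
By Lemma 2, and since $\log(1/\epsilon)\le C\Lambda^2$,
$$\mathbb E[\Gamma_{\theta,k}]\le3\epsilon p_i+\int_\epsilon^1\mathbb P(G_i,\ \tau^+-\tau^->x^2)\,dx\le C\Lambda^5p_i\epsilon.\tag{7}$$

*Step 3: chaining.* Write $\Delta_Bf$ for the sample mean of $f$ minus its expectation. For $N$ functions bounded by 2 with second moments at most $w$, Bernstein's inequality gives (van der Vaart (1998), Lemma 19.33)
$$\mathbb E\max_f|\Delta_Bf|\le C\sqrt{w\log(2N)/B}+C\log(2N)/B.\tag{8}$$

Choose one representative in each cell, and let $\pi_k\theta$ represent the cell of $\theta$ at level $k$. Let $l\ge0$ be the largest integer with $2^{l(n+2)}\le Bp_i$. Then $4^{-l}\ge1/B$. Decompose
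$$f_\theta=f_{\pi_0\theta}+\sum_{k=1}^l(f_{\pi_k\theta}-f_{\pi_{k-1}\theta})+(f_\theta-f_{\pi_l\theta}).$$

The first term ranges over $N_0$ functions with second moments at most $p_i$. The $k$th difference ranges over at most $N_kN_{k-1}$ functions. Comparing both of its terms with $f_\theta$ and using (7), we see that its second moment is at most $C\Lambda^5p_i2^{-k}$. For the last term, with $\Gamma=\Gamma_{\pi_l\theta,l}$,
$$|\Delta_B(f_\theta-f_{\pi_l\theta})|\le|\Delta_B\Gamma|+2\mathbb E[\Gamma],$$
and $\Gamma$ ranges over $N_l$ functions. Thus (5), (7) and (8) give
$$\mathbb E\sup_\theta|\Delta_Bf_\theta|\le C\Lambda^5\bigg[p_i2^{-l}+\sum_{k=0}^l\bigg(\sqrt{\frac{p_i2^{kn}}B}+\frac{2^{k(n+1)}}B\bigg)\bigg]\le C\Lambda^5p_i^{\frac{n+1}{n+2}}B^{-\frac1{n+2}}.$$

Multiply by $C_1\Lambda e^{C_1i}$ and sum over $i\le\Lambda$. Since $p_i\le Ce^{-ci^2}+1/B$, the sum $\sum_ie^{C_1i}p_i^{(n+1)/(n+2)}$ is bounded in $B$. Hence $\mathbb E[R_B]\le C\Lambda^6B^{-1/(n+2)}$. □

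**Proof of Theorem 3.**

The upper bound follows from Theorem 2. For the lower bound, measure lengths in log-price space by the Euclidean norm of $\sigma^{-1}x$, so that $X$ is a standard Brownian motion with drift. Below, $\epsilon$ is small, and constants depend neither on $\epsilon$ nor on the boundary point considered.

*Step 1: paths that avoid $\mathcal E$.* For $\lambda\ge1$ we have $h(\lambda S)\le\lambda h(S)+(\lambda-1)K$, and so the same inequality holds for $u$. Multiplying all prices by $\lambda$ therefore preserves $\mathcal E$ before maturity.

Hence, from a point outside $\mathcal E$ with $t<T$, one can scale all prices down into the set $\{\max_iS^i<K/2\}$ without meeting $\mathcal E$. This set is convex and misses $\mathcal E$ at all dates. Since $\mathcal E$ is closed, the motion can be spread over a short time interval, forward or backward. Consequently every point outside $\mathcal E$ with $0<t<T$ lies on a continuous path that starts at $(0,x_0)$, keeps a positive distance from $\mathcal E$, and ends strictly out of the money.

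Brownian motion follows any tube around such a path with positive probability. By compactness, the probabilities of following it up to the point, and onward from the point, are bounded below when the point ranges over a compact set. The same is true of the distance from $\mathcal E$.

*Step 2: regular boundary points.* Suppose that $\delta_i>0$. If $\mathcal E$ were empty, $u(0,S)$ would be the European value, which is at most $e^{-\delta_iT}S^i+\sum_{k\ne i}S^k$. This is less than $S^i-K$ for large $S^i$, a contradiction. So some piece is nonempty, and we relabel it $\theta_0^1$.

The function $\psi=u-(S^1-K)$ is nonnegative, convex in $S$ and nonincreasing in $t$. Write $y=(S^2,\dots,S^n)$, omitting $y$ when $n=1$. Before maturity $\theta_0^1=\{S^1\ge\beta(t,y)\}$, where $\beta\ge K$ is convex and nondecreasing in $y$, and nonincreasing in $t$.

We can therefore choose a compact box of points $(t,y)$, with nonempty interior, inside $(T/2,T)\times(0,K)^{n-1}$, such that $\beta$ is bounded on a neighborhood of the box. Near the corresponding part of the boundary the other pieces of $\mathcal E$ are absent. The payoff is bounded below there by a positive constant, because $h=u>0$ on the boundary.

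At almost every $(t,y)$ in the box there are $A$ and $\zeta$, with $|\zeta|\le A$, such that
$$|\beta(s,y')-\beta(t,y)-\zeta\cdot(y'-y)|\le A\big(|s-t|+|y'-y|^2\big)\quad\text{if }|s-t|+|y'-y|\le1/A.\tag{9}$$
This is a weak form of the parabolic Alexandrov theorem of Krylov (1987), and can be seen as follows. At almost every point, $\beta(t,\cdot)$ has a second-order expansion, by Alexandrov's theorem. By the maximal inequality for parabolic cylinders, at almost every point the finite measure $-\partial_t\beta$ gives mass $O(\rho^{n+1})$ to $\{|s-t|\le\rho^2,\ |y'-y|\le2\rho\}$ as $\rho\downarrow0$. For $|s-t|\le\rho^2$, the convex function of $y'$ inside the absolute value in (9) thus has mean absolute value $O(\rho^2)$ on the ball of radius $2\rho$. A constant times this mean bounds its absolute value on the ball of radius $\rho$ (Evans and Gariepy (1992), Sections 6.3 and 6.4). This proves (9).

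Fix $A$ so that (9) holds on a set of positive outer measure. Call the corresponding boundary points $p=(t,x)$, written in log prices, *regular*.

By (9), near a regular point the complement of $\mathcal E$ contains a set $\{(s,x'):\phi(x')<-A|s-t|\}$. Here $\phi(x)=0$, the $C^2$ norm of $\phi$ is uniformly bounded, and $|\nabla\phi(x)|\ge c$. Let $\nu=-\nabla\phi(x)/|\nabla\phi(x)|$. There are then constants $\rho,A'>0$ such that the open balls
$$\mathcal B_s=\big\{x':|x'-x-(\rho+A'|s-t|)\nu|<\rho\big\},\qquad|s-t|\le2\rho,$$
miss $\mathcal E$ at date $s$. We take $\rho$ small enough that these balls keep a fixed distance from the other pieces and from the dates 0 and $T$.

Write $v=v_1$. The set $x+\mathcal C_1$ lies in $\mathcal E$ at date $t$, so it misses $\mathcal B_t$. Since $v+\nu\in\mathcal C_1$, this forces $\nu\cdot v\le-1$. Expanding $|\lambda v+\rho\nu|^2$ now gives
$$\operatorname{dist}(x-\lambda v,\mathcal B_s^c)\ge\lambda-C\epsilon^2\qquad\text{for }0\le\lambda\le2\epsilon,\ |s-t|\le\epsilon^2.\tag{10}$$

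*Step 3: cheap additions to the region.* For a regular point $p=(t,x)$, let
$$Q_p=\{t\}\times(x-\epsilon v+\mathcal C_1)\subset\theta_0^1-(0,\epsilon v).$$
By the hypothesis on $\mathcal C_1$, any $w\in\mathcal C_1$ with $|w|\ge C\epsilon$ has $w-\epsilon v\in O_1$. Hence $Q_p\setminus\mathcal E$ lies within $C\epsilon$ of $p$.

We claim that $u-h\le C\epsilon^2$ on $Q_p$. By (9) there is a point $(t-\epsilon^2,x'')\in\theta_0^1$ with $|x''-x|\le C\epsilon^2$. Start the process there, where $\psi=0$. The discounted value is a supermartingale, and the mean of the discounted $S^1-K$ changes by $O(\epsilon^2)$ up to date $t$. So $\mathbb E[\psi(t,S_t)]\le C\epsilon^2$.

The density of $S_t$ is at least $c\epsilon^{-n}$ at prices within distance $O(\epsilon)$ of $p$. Thus $\psi(t,\cdot)$ has average $O(\epsilon^2)$ over the ball of radius $\epsilon$, in price space, around any point of $Q_p\setminus\mathcal E$. By convexity its value at the center is no larger. Since $u-h\le\psi$, and $u=h$ on $\mathcal E$, the claim follows.

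Adding finitely many sets $Q_p$ to $\theta_0^1$ produces a rule $\theta\in\Theta$ with $\tau(\theta)\le\tau(\theta_0)$. By the martingale property of the discounted value,
$$V(\theta)\ge V_0-C\epsilon^2.\tag{11}$$

*Step 4: near misses.* Let $L'$ be a large constant. Choose a maximal set $\mathcal P$ of regular points such that any two have $|t-t'|>\epsilon^2$ or $|y-y'|>L'\epsilon$. The corresponding cylinders cover a set of positive outer measure, so $|\mathcal P|\ge c\epsilon^{-(n+1)}$.

For $p=(t,x)\in\mathcal P$, let $E_p$ be the event that the path never meets $\mathcal E$, ends out of the money, meets $Q_p$, and meets no other $Q_{p'}$ with $p'\in\mathcal P$. These events are disjoint. We claim that
$$\mathbb P(E_p)\ge c_0\epsilon^{n+2}.\tag{12}$$

We use the following bound (Davies and Simon (1984)). For times in a fixed compact subset of $(0,\infty)$, the transition density of Brownian motion killed on leaving a ball is at least a constant times the product of the distances of its two arguments from the sphere. By Girsanov's formula, the bound persists for a bounded constant drift and a ball moving with bounded constant velocity.

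Require the path to do the following.

1. Up to time $t-\rho$, it keeps a fixed distance from $\mathcal E$, and it arrives within $\rho/2$ of the center of $\mathcal B_{t-\rho}$. By Step 1 this has probability at least $c$.
2. Up to time $t-\epsilon^2$, it stays in $\mathcal B_s-\epsilon v$, and it arrives within $\epsilon/8$ of $x-2\epsilon v$. By (10) this target lies at distance at least $\epsilon/2$ inside the sphere. The conditional probability is at least $c\epsilon\cdot\epsilon^n$.
3. For $|s-t|\le\epsilon^2$, it stays within $\epsilon/4$ of $x-\big(\frac\epsilon2+\frac{3|s-t|}{2\epsilon}\big)v$. By Brownian scaling the conditional probability is at least $c$.
4. Up to time $t+\rho$, it stays in $\mathcal B_s-\epsilon v$, and it arrives within $\rho/2$ of the center of $\mathcal B_{t+\rho}$. By (10) this stage starts at distance at least $\epsilon/2$ inside the sphere. The conditional probability is at least $c\epsilon$.
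5. It then keeps a fixed distance from $\mathcal E$ and ends out of the money. By Step 1 the conditional probability is at least $c$.

Outside stage 3, such a path avoids both $\mathcal E$ and $\theta_0^1-(0,\epsilon v)$, and hence every $Q_{p'}$. During stage 3 it avoids $\mathcal E$, by (10). It meets $Q_p$ at date $t$, because the ball of radius $\epsilon/4$ around $\epsilon v/2$ lies in $\mathcal C_1$. It also stays within $C\epsilon$ of $x$ during that stage, so for $L'$ large it meets no other $Q_{p'}\setminus\mathcal E$. The Markov property now gives (12).

*Step 5: the gain in the sample.* Define $\epsilon$ by $c_0\epsilon^{n+2}=1/B$. The law of the path has no atoms, so there are Borel sets of paths $E_p'\subset E_p$ with probability exactly $1/B$.

Form a rule $\tilde\theta$ by adding $Q_p$ to $\theta_0^1$ whenever at least one of the $B$ paths lies in $E'_p$. Form $\tilde\theta'$ in the same way from paths $2,\dots,B$. The two rules agree unless path 1 is the only path in some $E'_p$. In that case path 1 earns zero under $\tilde\theta'$, and at least a constant $c>0$ under $\tilde\theta$.

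The rule $\tilde\theta$ is symmetric in the paths, and $\tilde\theta'$ is independent of path 1. Using (11),
$$\mathbb E[\hat V_B]\ge\mathbb E[V_B(\tilde\theta)]\ge\mathbb E[V(\tilde\theta')]+c\,\frac{|\mathcal P|}B\Big(1-\frac1B\Big)^{B-1}\ge V_0-C\epsilon^2+c'\epsilon.$$
This proves the lower bound.

Finally, replacing path $i$ by an independent copy changes $\hat V_B$ by at most $(Y^i+\tilde Y^i)/B$. The Efron–Stein inequality gives $\operatorname{Var}(\hat V_B)\le2\mathbb E[Y^2]/B$, which is negligible compared with the squared bias. □

**Proof of Proposition 1.**

Fix $B$ and a set $J\subset\{1,\dots,B\}$. Consider the event that $W_t^i>0$ for $i\in J$ and $W_t^i<0$ for $i\notin J$. It has probability $2^{-B}$ for each $t>0$. So it occurs for infinitely many $t=1/k$ with probability at least $2^{-B}$, and hence with probability one by Blumenthal's zero–one law. Almost surely this holds for all $J$ at once.

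Let $J$ be the set of paths with $Z_{\tau(\theta_0)}<Z_0$. Every path has $\tau(\theta_0)>0$. For a small date $t$ as above, add $\{t\}\times[x_0+\mu t,\infty)$ to $\theta_0$. The new rule stops exactly the paths in $J$ at date $t$ and leaves the others unchanged. Letting $t\downarrow0$ shows that $\hat V_B$ is at least the sample average of $\max(Z_0,Z_{\tau(\theta_0)})$.

The strong law gives the first inequality of the proposition. The second holds because $Z_0>0$ and, by Step 1 of the preceding proof, $\mathbb P(Z_{\tau(\theta_0)}=0)>0$. □
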